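# On the convergence factor of inexact Newton-like methods with a Lipschitz nondifferentiable term in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $F(x)+G(x)=y$ in a real Banach space, where $F$ is continuously differentiable, $G$ is only Lipschitz, and $F'$ is approximated within $\delta$ by operators $A(x)$. Singh's semilocal theorem for the inexact Newton-like method requires $K+\delta<1$, where $K$ is the normalized Lipschitz constant of $G$, and its linear convergence factor is at best proportional to $K+\delta$. We add to the method a safeguard and a secant correction drawn from earlier iterates. The resulting method converges under a Kantorovich-type criterion that contains a one-sided constant of $G$ in place of $K$ and no forcing term. If $A$ is continuous, $K+\delta$ can be replaced in the factor by its essential part, defined through the Hausdorff measure of noncompactness. This holds whenever $G$ is directionally differentiable at the solution, and for almost every $y$ in a separable space with the Radon–Nikodým property. In any separable space the factor is, for almost every $y$, at most a constant times the square root of the essential part. When $F$ is the identity of $\ell_2$, no deterministic method based on values of $G$ can guarantee a smaller factor, even for compact $G$.

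**MSC:** 47J25, 65J15, 47H08

**Keywords:** Nonlinear operator equation; Inexact Newton-like method; Nondifferentiable operator; Measure of noncompactness; Fredholm integral equation

## 1. Introduction

In what follows $X$ is a real Banach space with closed unit ball $\mathbb B$, and $B=x_0+R\mathbb B$ is a fixed ball. The Fréchet derivative of $F$ at $x$ is written $F'_x$, and $t_+=\max\{t,0\}$.

The semilocal theory of Newton's method goes back to Kantorovich [1]. Dembo et al. [2] allowed the linear equations to be solved with a residual. Semilocal theorems for this inexact method were proved by Shen and Li [3], Xu et al. [4], Ferreira and Svaiter [5] and Argyros and George [6]. Zabrejko and Nguen [7] and Chen and Yamamoto [8] treated equations

$$H(x):=F(x)+G(x)-y=0 \tag{1}$$

in which only $F$ is differentiable. Singh [9] combined the two settings and studied the step $x\mapsto x+s$ given by

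$$A(x)s=-H(x)+r,\qquad \|r\|\le\eta\|H(x)\|^2, \tag{2}$$

where $A(x)$ is a bounded linear approximation of $F'_x$. Here and below the equation has been multiplied by $A(x_0)^{-1}$, so that all operators act in $X$ and $A(x_0)=I$.

Let $K$ be a Lipschitz constant of $G$, and let $\delta$ bound $\|A(x)-F'_x\|$. The main theorem of [9], Theorem 3.4, needs $K+\delta<1$, an average Lipschitz condition on $F'$ and a small $\eta$. Its error bound decreases no faster than a geometric sequence whose ratio is proportional to $K+\delta$.

Faster convergence is known under further structure. Generalized Newton and secant methods converge superlinearly for semismooth equations [10,11], and fast methods exist for compact fixed point problems with a suitably structured nonsmooth part [12]. For Anderson acceleration [13], Bian and Li [14] retain the contraction factor globally, while Lerman and Zhang [15] improve it locally under a condition on the derivative at the solution.

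The results closest to ours concern smooth problems. Compact perturbations do not affect the optimal asymptotic factor for linear equations [16], and Griewank [17] related the rate of Broyden's method in Hilbert space to the essential norm of the initial Jacobian error. We know of no analogue for a merely Lipschitz $G$ in infinite dimensions.

We assume that $F$ is continuously Fréchet differentiable near $B$, and that the following hold for $x,x'\in B$.

**(H1)** $\|A(x)-F'_x\|\le\delta$ and $\|A(x)-I\|\le\omega(\|x-x_0\|)$, where $\omega$ is continuous and nondecreasing with $\omega(0)=0$.

**(H2)** $\|G(x)-G(x')\|\le K\|x-x'\|$, where $K$ may be arbitrarily large.

**(H3)** For some $\lambda\in(0,1]$ and $K_0\ge0$,
$$\|(1-\lambda)(x-x')-\lambda(G(x)-G(x'))\|\le(1-\lambda+\lambda K_0)\|x-x'\|.$$

**(H4)** $\mu:=1-K_0-\delta-\omega(R)>0$.

Condition (H3) always holds with $\lambda=1$ and $K_0=K$. For small $\lambda$ it is a one-sided condition of logarithmic norm type [18]. Put

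$$q=1-\lambda\mu,\qquad \Omega(t)=\int_0^t\omega(u)\,du,\qquad \beta=\|H(x_0)\|.$$

The admissible right-hand sides form the open ball

$$\mathcal Y=\{y:\ \beta<(1-K_0-\delta)R-\Omega(R)\}. \tag{3}$$

**Algorithm 1.1.** Fix any $\eta\ge0$ and put $z_0=x_0$. For $k\ge1$, cycle $k$ computes $z_k$ from $z=z_{k-1}$. It stops if $H(z)=0$.

1. Choose a length $m\le M_k:=\lceil\log(k+1)\rceil$ by the rule below. Suppose that this is the $\nu$-th cycle of length $m$.
2. Put $u^0=z$. For $0\le i<m$, solve (2) at $u^i$. Put $u^{i+1}=u^i+s$ if this point lies in $B$, and $u^{i+1}=u^i$ otherwise. Store
$$u_\nu=u^m,\qquad \rho_\nu=\|H(z)\|,\qquad p_\nu=H(u_\nu)/\rho_\nu .$$
3. If $\nu=1$, put $\hat u_\nu=u_\nu$. Otherwise consider the earlier cycles of length $m$ with $\nu-\sqrt\nu\le j<\nu$, choose $j$ minimizing $\|p_j-p_\nu\|$, and put
$$\hat u_\nu=\frac{u_\nu-\tau u_j}{1-\tau},\qquad \tau=\frac{\rho_\nu}{\rho_j}. \tag{4}$$
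4. Among those of $u_\nu,\hat u_\nu$ that lie in $B$, take one with least residual $\|H\|$. If this residual is at most $q\rho_\nu$, the point is $z_k$ and the cycle is charged $m+1$. Otherwise $z_k=z-\lambda H(z)$ and the charge is $m+2$.

*Rule for the length.* If some $m\le M_k$ has been used fewer than $\sqrt k$ times, take the least such $m$ (a *forced* choice). Otherwise take $m\le M_k$ with the least score $\sigma_m=\Pi_m^{1/N_m}$ (a *free* choice). Here $\Pi_m$ is the product of the ratios $\|H(z_l)\|/\|H(z_{l-1})\|$ over the past cycles $l$ of length $m$, and $N_m$ is their total charge.

Let $n_k$ be one plus the total charge of the first $k$ cycles. It bounds both the number of evaluations of $F+G$ and the number of linear solves. If $x^*$ is the solution, the *convergence factor* is

$$\varrho=\limsup_{k\to\infty}\|z_k-x^*\|^{1/n_k},$$

with $\varrho=0$ if the algorithm stops.

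The ingredients of the algorithm are classical. Formula (4) is an Anderson-type step [13], and its partner $j$ is chosen as in Lorenz's method of analogues [19]. The damping is due to Zarantonello [20], and forced sampling to Robbins [21].

Our aim is to remove $K$ from both the criterion and the factor. Under (H1)–(H4) the algorithm converges for every $y\in\mathcal Y$. If $A$ is continuous and $G$ is directionally differentiable at $x^*$, we prove

$$\varrho\le\frac{K_e+\delta_e}{1-\omega(\|x^*-x_0\|)},$$

where $K_e\le K$ and $\delta_e\le\delta$ measure only the noncompact parts of $G$ and $A-F'$. In separable spaces with the Radon–Nikodým property, the differentiability assumption holds for almost every $y$.

Section 2 collects known facts. Section 3 proves semilocal convergence and compares the hypotheses with those of [9]. Section 4 contains the main theorem. Section 5 gives lower bounds and an application to a Fredholm equation.

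## 2. Preliminaries

For a bounded set $S\subset X$, let $\alpha(S)$ be the infimum of the radii $a$ such that finitely many balls of radius $a$ cover $S$. For a bounded sequence, $\alpha(\xi_\nu)$ denotes $\alpha$ of its set of terms.

**Lemma 2.1** (see [22]). *Let $S,S'$ be bounded sets, $E$ a bounded linear operator and $a\ge0$. Then $\alpha(S)=0$ exactly when $S$ is relatively compact, and*
$$\alpha(S+S')\le\alpha(S)+\alpha(S'),\qquad \alpha([0,a]S)=a\,\alpha(S),\qquad \alpha(ES)\le\alpha(E\mathbb B)\,\alpha(S).$$
*In particular, adding a null sequence to $\xi_\nu$ does not change $\alpha(\xi_\nu)$.*

The *essential constants* of the problem are

$$K_e=\alpha(\mathcal Q),\quad \mathcal Q=\Big\{\frac{G(x)-G(x')}{\|x-x'\|}:x\ne x'\in B\Big\},\qquad \delta_e=\sup_{x\in B}\alpha\big((A(x)-F'_x)\mathbb B\big).$$

Clearly $K_e\le K$ and $\delta_e\le\delta$. Maps with $K_e=0$ are the Lipschitz compact operators of [23].

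In a separable space, *almost every* means outside a Borel set that is null for every nondegenerate Gaussian measure. Countable unions of such sets are again of this kind. Reflexive spaces, including $\mathbb R$, have the Radon–Nikodým property (RNP).

**Lemma 2.2** ([24], [25, Theorem 6.42]). *A Lipschitz map from an open subset of a separable Banach space into a space with the RNP is Gâteaux differentiable almost everywhere.*

**Lemma 2.3** ([26, Theorem 5.2]). *Let $L_0,L_1$ be bounded linear operators on $X$. Suppose that $\|((1-t)L_0+tL_1)p\|\ge c\|p\|$ for some $c>0$, all $p\in X$ and all $t\in[0,1]$. Then $L_0$ is onto if and only if $L_1$ is onto.*

## 3. Semilocal convergence analysis of Algorithm 1.1 under condition (H3)

Throughout Sections 3 and 4, (H1)–(H4) hold and $y\in\mathcal Y$. Put

$$\Lambda=2+K,\qquad T(x)=x-\lambda H(x),\qquad h(t)=\beta-(1-K_0-\delta)t+\Omega(t).$$

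The function $h$ decreases strictly on $[0,R]$ and $h(R)<0$. Hence it has a unique zero $t_*\in[0,R)$.

**Lemma 3.1.** *The map $T$ is a $q$-contraction of $B$ into itself. For $x,x'\in B$,*
$$\mu\|x-x'\|\le\|H(x)-H(x')\|\le\Lambda\|x-x'\|, \tag{5}$$
$$\|A(x)^{-1}\|\le\frac1{1-\omega(\|x-x_0\|)}\le\frac1\mu,\qquad \|(F'_x)^{-1}\|\le\frac1\mu,\qquad \|F'_x\|\le2. \tag{6}$$

**Proof.** By (H1), $\|I-F'_x\|\le\delta+\omega(\|x-x_0\|)\le1-\mu$. The Neumann series gives (6), and the upper bound in (5) follows. Write
$$T(x)=[(1-\lambda)x-\lambda G(x)]+\lambda[x-F(x)]+\lambda y.$$
By (H3), $T$ has Lipschitz constant $1-\lambda+\lambda(K_0+\delta+\omega(R))=q$. This gives the lower bound in (5). With $t=\|x-x_0\|$, integration along the segment from $x_0$ to $x$ yields
$$\|T(x)-x_0\|\le t+\lambda h(t). \tag{7}$$
The right side is nondecreasing in $t$, so it is less than $R$. ∎

**Theorem 3.2.** *Equation (1) has a unique solution $x^*$ in $B$, and $\|x^*-x_0\|\le t_*$. Algorithm 1.1 is well defined, and*
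$$\|z_k-x^*\|\le\|H(z_k)\|/\mu\le q^k\beta/\mu .$$

**Proof.** The solution is the fixed point of $T$. By (7), $h(\|x^*-x_0\|)\ge0$, so $\|x^*-x_0\|\le t_*$. Equations (2) are solvable by (6). For $z\in B$,
$$\lambda\|H(Tz)\|=\|T^2z-Tz\|\le q\lambda\|H(z)\|.$$
Thus each cycle multiplies the residual by at most $q$. In particular $\tau\le q<1$ in (4). The error estimate follows from (5). ∎

**Remark 3.3.** The hypotheses of [9, Theorem 3.4] with $\eta>0$ imply ours. In that theorem $\omega(t)=\int_0^tL_0$ with $L_0\le L$, and the majorant is
$$\varphi(t)=c\Big(\beta+(K+\delta)t+\int_0^tL(u)(t-u)\,du\Big)-t+\sigma_0t^2,$$
where $c=1+\sqrt\eta$ and $\sigma_0\ge0$. It has a zero $t^*$ with $\varphi'(t^*)\le0$. Since $c>1$, these two relations give (3) and (H4) with $R=t^*$, $\lambda=1$ and $K_0=K$. The borderline case of [9], in which $\eta=0$ and $t^*$ is a double zero, need not be covered by our strict inequalities.

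**Remark 3.4.** The bound in (3) cannot be increased. On $\mathbb R$ take $x_0=0$, $F(x)=(1-\delta)x-\Omega(x_+)$, $A(x)=1-\omega(x_+)$ and $G(x)=-K_0x$. The maximum of $F+G$ on $B$ is exactly that bound.

**Corollary 3.5.** *Let $X$ be a Hilbert space and let $c\ge0$ satisfy $c+\delta<1$. On the ball of radius $(1-c-\delta)/L$ about $x_0$, assume (H1) with $\omega(t)=Lt$, (H2), and*
$$\langle G(x)-G(x'),x-x'\rangle\ge-c\|x-x'\|^2 .$$
*If $2L\beta<(1-c-\delta)^2$, then (H3), (H4) and (3) hold for suitable $R$ and $\lambda$, whatever the value of $K$.*

**Proof.** Squaring shows that (H3) holds with $K_0=c+\lambda K^2/(2-2\lambda)$ for $\lambda<1$. Take $R$ slightly below $(1-c-\delta)/L$, and then take $\lambda$ small. ∎

## 4. Convergence factor of Algorithm 1.1 in terms of the essential constants

We may assume that the algorithm does not stop, so that $q>0$. For a fixed length $m$, the index $\nu$ counts the cycles of that length.

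**Lemma 4.1.** *Every length is used infinitely often. Let $\bar\sigma_m$ be the upper limit of the scores of length $m$. Then:*

(a) *$\varrho\le\bar\sigma_m$ for every $m$.*

(b) *Let $0<\gamma\le q$. Suppose that, for all $\nu$ outside a set of density zero, one of $u_\nu,\hat u_\nu$ lies in $B$ and has residual at most $\gamma\rho_\nu$. Then $\bar\sigma_m\le\gamma^{1/(m+1)}$.*

**Proof.** In the first $k$ cycles each length is forced at most $\sqrt k+1$ times. Since $M_k(\sqrt k+1)=o(k)$, infinitely many cycles are free. At a free cycle $k$, every $m\le M_k$ has been used at least $\sqrt k$ times. This proves the first assertion.

(a) Fix $m_0$. Since $\bar\sigma_{m_0}\le q^{1/(m_0+2)}<1$, we may choose $\vartheta\in(\bar\sigma_{m_0},1)$. Take $k_0$ such that $M_{k_0}\ge m_0$ and $\sigma_{m_0}\le\vartheta$ from cycle $k_0$ on.

Consider a length $m\le M_k$ after cycle $k\ge k_0$. Suppose first that $m$ was chosen freely in some cycle between $k_0$ and $k$. Just before the last such cycle we had $\Pi_m\le\vartheta^{N_m}$, and since then $m$ has been used at most $\sqrt k+2$ times. If there is no such cycle, $m$ has been used at most $k_0+\sqrt k+1$ times in all.

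All residual ratios are at most one. So in both cases
$$\Pi_m\le\vartheta^{\,N_m-(m+2)(k_0+\sqrt k+2)}.$$
Multiplying over $m\le M_k$ gives $\|H(z_k)\|\le\beta\,\vartheta^{\,n_k-o(k)}$. Since $n_k\ge k$, (5) yields $\varrho\le\vartheta$.

(b) After $\nu$ cycles of length $m$, we have $\Pi_m\le\gamma^{\nu-o(\nu)}$ and $N_m=(m+1)\nu+o(\nu)$. ∎

We say that $G$ is *directionally differentiable* at $x^*$ if $[G(x^*+\rho v)-G(x^*)]/\rho$ converges in norm as $\rho\downarrow0$, for each $v\in X$. Neither linearity nor uniformity in $v$ is required.

**Lemma 4.2.** *Let $G$ be directionally differentiable at $x^*$, let $\xi_\nu$ be bounded, and let $\rho_\nu\downarrow0$. Then*
$$\alpha\Big(\frac{G(x^*+\rho_\nu\xi_\nu)-G(x^*)}{\rho_\nu}\Big)\le K_e\,\alpha(\xi_\nu).$$

**Proof.** Let $a>\alpha(\xi_\nu)$. Choose $v_\nu$ from a finite set so that $\|\xi_\nu-v_\nu\|\le a$. For large $\nu$, the quotient equals
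$$\frac{G(x^*+\rho_\nu v_\nu)-G(x^*)}{\rho_\nu}+\frac{G(x^*+\rho_\nu\xi_\nu)-G(x^*+\rho_\nu v_\nu)}{\rho_\nu}.$$
The first terms form a finite union of convergent or finite sequences, hence a relatively compact set. The second terms lie in $[0,a]\mathcal Q$. Apply Lemma 2.1 and let $a\downarrow\alpha(\xi_\nu)$. ∎

Let $\Psi(y)$ be the solution in $B$ for the right-hand side $y$. By (5), $\Psi$ is $1/\mu$-Lipschitz on $\mathcal Y$. For fixed $y$ put
$$D_\rho p=\frac{\Psi(y+\rho p)-\Psi(y)}{\rho},\qquad \operatorname{osc}(p)=\limsup_{\rho,\rho'\downarrow0}\|D_\rho p-D_{\rho'}p\|.$$

**Lemma 4.3.**

(a) *If $G$ is directionally differentiable at $x^*$, then $\operatorname{osc}(p)=0$ for all $p$.*

(b) *If $X$ is separable and has the RNP, then $G$ is directionally differentiable at $x^*=\Psi(y)$ for almost every $y\in\mathcal Y$.*

(c) *If $X$ is separable, then for almost every $y\in\mathcal Y$ we have $\operatorname{osc}(p)\le4K_e\|p\|/\mu^2$ for all $p$.*

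**Proof.** (a) The directional derivative $T'$ of $T$ at $x^*$ is a $q$-contraction of $X$. Let $v$ solve $v=T'(v)+\lambda p$. Then $H(x^*+\rho v)=\rho p+o(\rho)$, so $D_\rho p\to v$ by (5).

(b) By Lemma 2.2, $\Psi$ has a Gâteaux derivative $J$ at almost every $y$. Since $H(\Psi(y+\rho p))=\rho p$ and $H$ is Lipschitz,
$$H(x^*+\rho Jp)=\rho p+o(\rho).$$
So $H$, and hence $G$, is differentiable in every direction in the range of $J$. It remains to show that $J$ is onto.

The last display and Lemma 3.1 give $\|Jp-\lambda p\|\le q\|Jp\|$ and $\|p\|\le\Lambda\|Jp\|$. Hence, for $t\in[0,1]$,
$$\|(1-t)Jp+t\lambda p\|\ge(1-q)\|p\|/\Lambda .$$
Since $\lambda I$ is onto, so is $J$ by Lemma 2.3.

(c) Choose functionals $f_i$ with $\|v\|=\sup_i|f_i(v)|$ for all $v$. By Lemma 2.2, all the functions $f_i\circ G\circ\Psi$ are Gâteaux differentiable at almost every $y$. Fix such a $y$ and any $p$, and put
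$$g_\rho=[G(\Psi(y+\rho p))-G(x^*)]/\rho .$$
Each $f_i(g_\rho)$ converges as $\rho\downarrow0$, and $g_\rho\in[0,\|p\|/\mu]\mathcal Q$.

Cover the latter set by finitely many balls of radius $a>K_e\|p\|/\mu$. Given $\rho_n,\rho_n'\to0$, pass to a subsequence along which $g_{\rho_n}$ and $g_{\rho'_n}$ stay in balls with centres $v$ and $v'$. Then $|f_i(v-v')|\le2a$ for all $i$. Therefore $\|v-v'\|\le2a$ and $\|g_{\rho_n}-g_{\rho_n'}\|\le4a$. It follows that
$$\limsup_{\rho,\rho'\downarrow0}\|g_\rho-g_{\rho'}\|\le4K_e\|p\|/\mu .$$
Finally $F'_{x^*}D_\rho p=p-g_\rho+o(1)$, and (6) completes the proof. ∎

We next record the local form of Step 2. Fix $m$ and let $\nu\to\infty$. Then $\rho_\nu\to0$, and $\|u^0_\nu-x^*\|\le\rho_\nu/\mu$. By (2), (5), (6) and induction on $i$, the errors $u^i_\nu-x^*$ and the steps $s$ are $O(\rho_\nu)$, while the linear residuals $r$ are $O(\rho_\nu^2)$. Since $x^*$ is interior to $B$, all $m$ steps are taken when $\nu$ is large, and $p_\nu$ is bounded. By continuity of $F'$, each of these steps satisfies

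$$H(x+s)=(F'_x-A(x))s+G(x+s)-G(x)+r+o(\|s\|). \tag{8}$$

**Proposition 4.4.** *Fix $m$. Suppose that $\alpha(p_\nu)\le a$, and that $\operatorname{osc}(p_\nu)\le a'$ for all large $\nu$. Let*
$$\gamma>\frac{\Lambda}{1-q}\Big(\frac{6a}\mu+a'\Big).$$
*Then $\hat u_\nu\in B$ and $\|H(\hat u_\nu)\|\le\gamma\rho_\nu$ for all $\nu$ outside a set of density zero.*

**Proof.** Let $\varepsilon>0$. Split the indices into finitely many classes, say $P$, so that $\|p_j-p_\nu\|\le2a+\varepsilon$ within each class. Call $\nu$ *good* if its class contains an index in $[\nu-\sqrt\nu,\nu)$.

*Step I. The good indices have density one.* Divide the indices into consecutive blocks of length $W$. An index $\nu\ge W^2$ is good unless it is the first member of its class in its block. So the other indices have upper density at most $P/W$, and $W$ is arbitrary.

*Step II. The correction succeeds at large good indices.* In each infinite class fix one term $\bar p$ with $\operatorname{osc}(\bar p)\le a'$. Let $\nu$ be large and good, let $\bar p$ belong to its class, and let $j$ be the partner chosen in Step 3. By minimality, $\|p_j-p_\nu\|\le2a+\varepsilon$. Hence
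$$\|p_\nu-\bar p\|\le2a+\varepsilon,\qquad \|p_j-\bar p\|\le2(2a+\varepsilon).$$

Put $d_l=(u_l-x^*)/\rho_l$. For large $l$, uniqueness gives $u_l=\Psi(y+\rho_lp_l)$, that is, $d_l=D_{\rho_l}p_l$. Each map $D_\rho$ is $1/\mu$-Lipschitz. Also $j\to\infty$ with $\nu$, and only finitely many $\bar p$ occur. Therefore, for large good $\nu$,
$$\|d_\nu-d_j\|\le\frac{3(2a+\varepsilon)}\mu+\|D_{\rho_\nu}\bar p-D_{\rho_j}\bar p\|\le\frac{3(2a+\varepsilon)}\mu+a'+\varepsilon .$$

By (4),
$$\hat u_\nu-x^*=\frac{\rho_\nu(d_\nu-d_j)}{1-\tau},\qquad \tau\le q.$$
Thus $\hat u_\nu\in B$ for large good $\nu$. For small $\varepsilon$, the residual bound follows from (5). ∎

**Theorem 4.5.** *Assume (H1)–(H4), let $y\in\mathcal Y$, and put $a_*=1/(1-\omega(\|x^*-x_0\|))$. For every $\eta\ge0$ and every choice of the residuals in (2), Algorithm 1.1 has the following properties.*

(a) *For every $y\in\mathcal Y$, $\ \varrho\le\min\{q^{1/3},\,a_*(K+\delta)\}$.*

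(b) *If $A$ is continuous and $G$ is directionally differentiable at $x^*$, then*
$$\varrho\le a_*(K_e+\delta_e). \tag{9}$$
*If $A$ is continuous and $X$ is separable with the RNP, then (9) holds for almost every $y\in\mathcal Y$.*

(c) *If $A$ is continuous and $X$ is any separable Banach space, then for almost every $y\in\mathcal Y$,*
$$\varrho\le C\sqrt{K_e+\delta_e},$$
*where $C$ depends only on $K$, $\lambda$ and $\mu$.*

**Proof.** (a) Since $\bar\sigma_1\le q^{1/3}$, Lemma 4.1 gives the first bound. For the second we may assume that $a_*(K+\delta)<\vartheta<1$. Fix $m$ with $\vartheta^m\le q$.

In late cycles of length $m$, (2) and (6) give $\|s\|\le(a_*+o(1))\|H(x)\|$. By (8), every step then multiplies the residual by at most $\vartheta$. Lemma 4.1 yields $\varrho\le\vartheta^{m/(m+1)}$. Let $m\to\infty$ and then $\vartheta\downarrow a_*(K+\delta)$.

For the remaining parts write $A_*=A(x^*)$, $E=A_*-F'_{x^*}$ and $\kappa_e=K_e+\delta_e$.

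(b) Put $\theta=a_*\kappa_e$. We may assume that $\theta<1$. Fix $m$ and set
$$\xi^i_\nu=\frac{u^i_\nu-x^*}{\rho_\nu},\qquad g^i_\nu=\frac{G(u^i_\nu)-G(x^*)}{\rho_\nu}.$$
Then $H(u_\nu^i)/\rho_\nu=F'_{x^*}\xi^i_\nu+g^i_\nu+o(1)$. By (2) and the continuity of $A$,
$$\xi^{i+1}_\nu=A_*^{-1}\big(E\xi^i_\nu-g^i_\nu\big)+o(1).$$

Lemmas 2.1 and 4.2 give $\alpha(\xi_\nu^{i+1})\le\theta\,\alpha(\xi_\nu^i)$. Since $\|\xi^0_\nu\|\le1/\mu$, we obtain
$$\alpha(p_\nu)\le(2+K_e)\,\alpha(\xi^m_\nu)\le\Lambda\theta^m/\mu .$$

By Lemma 4.3(a), Proposition 4.4 applies with $a'=0$ to every $\gamma>C_1\theta^m$, where
$$C_1=\frac{6\Lambda^2}{\mu^2(1-q)}$$
does not depend on $m$. For large $m$ we have $C_1\theta^m<q$, and Lemma 4.1 gives $\varrho\le(C_1\theta^m)^{1/(m+1)}$. Letting $m\to\infty$ proves (9). The last assertion follows from Lemma 4.3(b).

(c) Take $y$ as in Lemma 4.3(c) and consider the cycles of length one. Their steps satisfy $\|s_\nu\|/\rho_\nu\le1/\mu+o(1)$. By (8),
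$$p_\nu=\frac{-Es_\nu+G(u^0_\nu+s_\nu)-G(u^0_\nu)}{\rho_\nu}+o(1).$$
Hence $\alpha(p_\nu)\le\kappa_e/\mu$. For large $\nu$ we also have $\|p_\nu\|\le\Lambda/\mu$, and so $\operatorname{osc}(p_\nu)\le4\kappa_e\Lambda/\mu^3$.

Proposition 4.4 therefore applies to every $\gamma>C_0\kappa_e$, where
$$C_0=\frac{10\Lambda^2}{\mu^3(1-q)}.$$
If $C_0\kappa_e<q$, Lemma 4.1 gives $\varrho\le\sqrt{C_0\kappa_e}$. Otherwise $\varrho\le1\le\sqrt{C_0\kappa_e/q}$. Take $C=\sqrt{C_0/q}$. ∎

**Corollary 4.6.** *Assume (H1)–(H4). Let $X$ be separable, $A$ continuous, each $A(x)-F'_x$ compact, and $K_e=0$. Then Algorithm 1.1 converges R-superlinearly ($\varrho=0$) for almost every $y\in\mathcal Y$. If $G$ is directionally differentiable in the interior of $B$, this holds for every $y\in\mathcal Y$.*

**Remark 4.7.** If $K+\delta>0$, the error bounds $t^*-t_n$ of [9, Theorem 3.4] have limiting ratio
$$1-\frac{\varphi'(t^*)}{c\,\omega(t^*)-1}\ \ge\ \frac{K+\delta}{1-\omega(t^*)}\ \ge\ a_*(K+\delta).$$
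So part (a) loses nothing asymptotically. Under its assumptions, part (b) gives a strictly smaller factor whenever $K_e+\delta_e<K+\delta$.

**Remark 4.8.** A change of the iteration is unavoidable. On $\mathbb R$ take $F(x)=x$, $A=1$, $G(x)=Kx$ and $r=0$. Then $K_e=\delta_e=0$, but the steps of (2) satisfy $s_{n+1}=-Ks_n$. For $0<K<1$ and small $y\ne0$, this example also shows that the quadratic estimates stated in [9, Theorem 4.6] do not hold in general when $K>0$.

## 5. Optimality of the convergence factor and an application

In the two lower bounds below, $F=A=I$ and $x_0=0$, so that (9) reads $\varrho\le K_e$. A *method* produces, for each $n\ge0$, an approximation $v_n\in B$ and an evaluation point $w_n\in B$. Both are Borel functions of $y$ and $G(w_0),\dots,G(w_{n-1})$. The first proof adapts the hidden chain technique of oracle complexity [27,28].

**Theorem 5.1.** *Let $X=\ell_2$, $0<\chi<1$ and $R=3/(1-\chi)$. Let $\mathbb P$ be a Borel probability measure on $\mathbb B$. For every method there is a $\chi$-Lipschitz map $G$ with relatively compact range such that (H1)–(H4) hold, $\mathbb B\subset\mathcal Y$, and*
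$$\mathbb P\big\{y:\ \|v_n-x^*\|\ge\chi^n/2\ \text{ for all }n\big\}\ge\tfrac12 .$$

**Proof.** Put $\varepsilon_j=2^{-j}\chi^j/16$ and $\psi_j(t)=\min\{(t-\varepsilon_j)_+,\chi^j\}$. Choose disjoint finite sets of coordinates $I_j$, $j\ge0$, with
$$|I_j|\ge2^{j+2}(j+3)R^2/\varepsilon_j^2 .$$
Choose $i_j\in I_j$ uniformly and independently. With $e_i$ the unit vectors, define
$$G(x)=-e_{i_0}-\chi\sum_{j\ge0}\psi_j(x_{i_j})\,e_{i_{j+1}} .$$
This map is $\chi$-Lipschitz, and its range lies in the compact set $\{\sum_jc_je_{i_j}:|c_j|\le\chi^j\}$. Take $\lambda=1$, $K_0=\chi$, $\delta=0$ and $\omega=0$. For $y\in\mathbb B$ we have $\beta\le2<(1-\chi)R$, so $y\in\mathcal Y$.

Fix $y\in\mathbb B$, and let $G_l$ be $G$ with the sum restricted to $j<l$. Run the method with the answer $G_l(w_l)$ in place of $G(w_l)$. In this auxiliary run, $v_n$ and $w_n$ depend only on $y$ and $i_0,\dots,i_{n-1}$.

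The $j+3$ vectors $y,v_j,w_0,\dots,w_j$ are thus independent of $i_j$. Each has at most $R^2/\varepsilon_j^2$ coordinates of modulus greater than $\varepsilon_j$. Consider the event that, for every $j$, all these vectors have $i_j$-th coordinate of modulus at most $\varepsilon_j$. Its probability is at least $1-\sum_j2^{-j-2}=\frac12$.

On this event $G_l(w_l)=G(w_l)$ for all $l$, so the auxiliary run is the true run. The solution satisfies
$$x^*_{i_0}=y_{i_0}+1,\qquad x^*_{i_{j+1}}=y_{i_{j+1}}+\chi\psi_j(x^*_{i_j}).$$
Induction gives $x^*_{i_j}\ge\chi^j\big(\frac34+\frac3{16}2^{-j}\big)$. Hence
$$\|v_n-x^*\|\ge\tfrac34\chi^n-\varepsilon_n\ge\chi^n/2\qquad\text{for all }n.$$
By Fubini's theorem, some choice of $(i_j)$ has the required property. ∎

Take for $\mathbb P$ a nondegenerate Gaussian measure conditioned on $\mathbb B$. Theorem 5.1 then shows that no method can guarantee, for almost every $y$, a factor below $\chi$ on the class $K_e\le\chi$. Algorithm 1.1 attains $\chi$ on this class, under (H1)–(H4). The theorem also shows that compactness of $G$ cannot replace the assumption $K_e=0$ in Corollary 4.6.

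The exceptional right-hand sides cannot be removed either. The argument is of a standard adversary type [29].

**Proposition 5.2.** *Let $X=\mathbb R$, $y=0$, $0<K<1$ and $R=2/(1-K)$. For every method there is a $K$-Lipschitz $G$ such that $K_e=0$, $y\in\mathcal Y$ and $|v_n-x^*|\ge(K/6)^{2n+1}$ for all $n$.*

**Proof.** Put $G=0$ outside $(-1,1)$. Suppose that $G$ is defined outside $(c-l,c+l)$ and equals $-c$ at both endpoints. Given a point $w$, choose $c'=c\pm Kl/3$ with $|w-c'|\ge Kl/3$, and put $l'=Kl/6$.

Set $G(c'\pm l')=-c'$ and interpolate affinely on the two new outer intervals. The slopes there have modulus at most $(K/3)/(1-K/2)\le K$. Now $G(w)$ is defined, and $w$ has distance at least $l'$ from $[c'-l',c'+l']$.

Apply this step to $v_0,w_0,v_1,w_1,\dots$ in turn. The intervals shrink to a point $x^*$. The continuous extension of $G$ is $K$-Lipschitz, with $|G|\le1$ and $G(x^*)=-x^*$. The stated bound follows from the construction, and $K_e=0$ because $X=\mathbb R$. ∎

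**Example 5.3.** Let $X=L^2(0,1)$ and let $\mathcal K$ be an integral operator with a square-integrable kernel. Let $g:\mathbb R\to\mathbb R$ be any nondecreasing Lipschitz function with $g(0)=0$, and let $0\le c<1$. Consider the Fredholm equation
$$x(s)-\frac{\cos\pi s}{12}\int_0^1\sin(\pi t)\,x(t)^2\,dt+c|x(s)|+\big[\mathcal K^*g(\mathcal Kx)\big](s)=y(s),$$
which is modelled on [9, Example 4.14].

Let $F$ consist of the first two terms and $G$ of the last two. Take $A=F'$ and $x_0=0$. Then (H1) holds with $\delta=0$ and $\omega(t)=t/(6\sqrt2)$. The last term of $G$ is monotone, and its difference quotients lie in the image of a ball under the compact operator $\mathcal K^*$. So Corollary 3.5 applies, and $K_e\le c$.

Fix $\beta_0<3\sqrt2(1-c)^2$. For suitable $R$ and $\lambda$, Algorithm 1.1 converges for all $\|y\|\le\beta_0$. For almost all such $y$,
$$\varrho\le\frac{c}{1-\|x^*\|/(6\sqrt2)} .$$
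Neither bound involves the Lipschitz constant of $g$. For $c=0$ the convergence is R-superlinear for almost all such $y$.

**Remark 5.4.** For the kernel $1$ and $g(t)=10t_+$ we have $K\ge10$, so [9, Theorem 3.4] does not apply to this splitting. In $C[0,1]$, a Hammerstein operator with a continuous kernel and a Lipschitz nonlinearity has $K_e=0$ by the Arzelà–Ascoli theorem. Corollary 4.6 therefore covers such terms with $A=F'$ whenever (H1)–(H4) hold.

## 6. Conclusions

With a safeguard and a secant correction, the inexact Newton-like method converges under (H1)–(H4) and the sharp criterion (3), with no restriction on the size of $K$ or $\eta$. For continuous $A$, its factor is controlled by $K_e+\delta_e$ at solutions where $G$ is directionally differentiable, and for almost every right-hand side in separable spaces. The bound (9) is optimal when $F$ is the identity of $\ell_2$.

The improved factors are asymptotic, and we give no estimate of when they set in. Whether the square root in Theorem 4.5(c) is needed in spaces without the RNP remains open.
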